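\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\T}{\mathcal T}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}
\newcommand{\bD}{\mathbf D}\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}
\newcommand{\bL}{\mathbf L}\newcommand{\bM}{\mathbf M}
\newcommand{\bN}{\mathbf N}\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}
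\newcommand{\bZ}{\mathbf Z}\newcommand{\zero}{\mathbf 0}
\newcommand{\va}{\mathbf a}\newcommand{\ta}{\widetilde{\mathbf a}}
\newcommand{\vc}{\mathbf c}\newcommand{\tc}{\widetilde{\mathbf c}}
\newcommand{\vg}{\mathbf g}\newcommand{\tg}{\widetilde{\mathbf g}}
\newcommand{\vy}{\mathbf y}\newcommand{\ty}{\widetilde{\mathbf y}}
\newcommand{\vz}{\mathbf z}
\newcommand{\Lam}{\bar{\boldsymbol\Lambda}}
\newcommand{\tLam}{\bar{\widetilde{\boldsymbol\Lambda}}}
\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\tSig}{\widetilde{\boldsymbol\Sigma}}
\newcommand{\Del}{\boldsymbol\Delta}
\newcommand{\Gam}{\boldsymbol\Gamma}
\newcommand{\Err}{\boldsymbol\Xi}
\newcommand{\ttau}{\widetilde\tau}
\newcommand{\eT}{\eta_{\mathrm T}}
\newcommand{\eG}{\eta_{\mathrm G}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\bdiag}{blockdiag}

\title{A Short Proof of the High-Dimensional ODE Limit\\
for Solvable Multi-Feature GANs}
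\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Bond and
Do\u{g}an (2026). The theorem says that the overlaps of a multi-feature
GAN, trained in dimension $n$ by normalized stochastic gradient steps,
follow a deterministic ODE with expected error $O(n^{-1/2})$. The existing
argument uses second-order expansions of two retractions, a delocalization
assumption, moment estimates from earlier models, and an external
stochastic-approximation theorem. We use none of these. On Gram matrices
the two retractions form one bounded map, and its first-order expansion
has a quadratic remainder for every sample. A direct Gaussian calculation
then gives the drift, and a scalar recursion gives the rate. The theorem
follows for arbitrary true and generator second moments and unequal noise
levels, with its delocalization hypothesis removed.
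\end{abstract}

\section{Introduction}\label{sec:intro}

Training a generative adversarial network (GAN)~\citep{gan} produces two
coupled stochastic trajectories, which can seldom be described exactly.
The solvable models of \citet{whl} and \citet{bd24} are an exception. As
the ambient dimension $n$ grows, finitely many inner products among the
true features, the generator, and the discriminator follow an ordinary
differential equation. \citet{bd26} state such a limit, with rate
$n^{-1/2}$, for structured latent laws and an algorithm that renormalizes
both players after every step. Their analysis of stability and signal
boosting is based on this theorem.

This paper gives a simpler proof of it. The argument in \citet{bd26} is
presented as a sketch. It expands the two normalization maps to second
order. It bounds the fluctuation and an $O(n^{-3/2})$ remainder by
appealing to row-wise delocalization and to the moment estimates of the
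two earlier papers. It then applies a convergence theorem of \citet{wel}.

The simplification comes from the choice of expansion variable. In the
presence of noise, one gradient step moves the discriminator by about
$n^{-1/2}$. The square of this displacement is as large as the drift, so
an expansion in the weights must keep its quadratic terms and control its
cubic ones. The same step moves the \emph{Gram matrix} of the weights by
only about $n^{-1}$, and the Gram matrix after normalization is a function
of the Gram matrix before it. A first-order expansion of this function is
therefore enough. Since the function is bounded, the remainder estimate
holds even for atypically large samples, and no exceptional event has to
be estimated. The contributions are the following.

\begin{itemize}[nosep,leftmargin=*]
\item \textit{One first-order bound for both retractions.}
A deterministic inequality for $3d\times3d$ matrices handles column
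normalization and polar retraction together. All blocks of the ODE are
then read from one matrix product.
\item \textit{A complete elementary proof.}
The remaining tools are Gaussian moments, Jensen's inequality, and
existence and uniqueness for Lipschitz ODEs. No moment bound on the
weights is propagated in time, and no martingale inequality or limit
theorem is used.
\item \textit{Fewer hypotheses.}
Delocalization is not assumed, and eight latent moments suffice. We also
show that the ODE has a global solution that remains a feasible Gram
matrix.
\end{itemize}

\medskip
\noindent\textbf{Notation.}
The symbols of the model are those of \citet{bd26}. The norm $\|\cdot\|$
is Euclidean for vectors and Frobenius for matrices, and $\diag$ sets
off-diagonal entries to zero. Subscripts $ij$ on a $3d\times3d$ matrix
select $d\times d$ blocks. We write $\E_k$ for expectation given the
initial state and the samples used before step $k$. Constants $C$,
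$\kappa$, and those in $O(\cdot)$ depend only on $d$, the learning rates,
the noise levels, and a bound on the eighth latent moments. In particular,
they do not depend on $n$, $k$, or the current state.

\section{Related Work}\label{sec:related}

\textbf{Solvable high-dimensional GANs.}
\citet{whl} introduced the model and its macroscopic state. They proved an
$n^{-1/2}$ rate by a martingale decomposition, for a single-feature
discriminator and with penalties in place of retractions. \citet{bd24}
sketched the corresponding argument for several discriminator features.
The constrained algorithm, the ODE, and the convergence statement studied
here are due to \citet{bd26}. Our contribution is the proof.

\medskip
\noindent\textbf{ODE limits of online learning.}
Closed equations for overlaps go back at least to \citet{saad}. Rigorous
versions include \citet{wel}, \citet{veiga}, and \citet{bgj}. Splitting a
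Gaussian sample along the span of the weights is standard in this area,
and our matrix $\bD$ is an instance of the corrector of \citet{bgj}. For
unconstrained SGD, \citet{gj} show that delocalization is unnecessary with
isotropic Gaussian data but can be necessary with other data. The
mean-square recursion that ends our proof is a classical device for
processes with small steps; see \citet{norman}.

\medskip
\noindent\textbf{Retractions.}
Polar normalization is analyzed in high dimensions by \citet{wel} for
Oja's method and by \citet{bgp} for tensor PCA. In manifold optimization,
\citet{bac} obtain a global quadratic remainder for a retraction by using
Taylor's theorem on short steps and compactness on long ones.
Lemma~\ref{lem:normalization} borrows this idea. Applied to the weights,
it would leave an error of order $n^{-1}$ per step, which is too large. We
apply it to the Gram matrix, where the error is of order $n^{-2}$.

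\section{Problem Setup}\label{sec:setup}

The latent dimension $d$, the learning rates $\tau,\ttau$, the noise
variances $\eT,\eG\ge0$, and the latent laws are fixed as $n$ grows.

\subsection{Data model and generator}

Step $k$ uses one real and one generated sample,
\begin{equation}
\vy_k=\bU\vc_k+\sqrt{\eT}\,\va_k,
\qquad
\ty_k=\bV_k\tc_k+\sqrt{\eG}\,\ta_k,
\label{eq:samples}
\end{equation}
where $\bU,\bV_k\in\mathbb R^{n\times d}$ and $\bU^\top\bU=\bI_d$. The
effective second moments are
\[
\Lam:=\E[\vc_k\vc_k^\top],
\qquad
\tLam:=\E[\tc_k\tc_k^\top].
\]
These matrices need not be equal or commute. The latent vectors need not
be centered or Gaussian, so the class-structured mixtures of \citet{bd26}
are included.

\subsection{Discriminator and constrained updates}

The discriminator is $\bW_k\in\mathbb R^{n\times d}$, and the sample loss
is
$\mathcal L_k=\frac12\|\bW^\top\vy_k\|^2-\frac12\|\bW^\top\ty_k\|^2$.
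The generator descends with step size $\ttau/n$ while the discriminator
ascends with step size $\tau/n$. With $\vg_k:=\bW_k^\top\vy_k$ and
$\tg_k:=\bW_k^\top\ty_k$, this gives
\begin{equation}
\bV'=\bV_k+\frac{\ttau}{n}\bW_k\tg_k\tc_k^\top,
\qquad
\bW'=\bW_k+\frac{\tau}{n}\bigl(\vy_k\vg_k^\top-\ty_k\tg_k^\top\bigr).
\label{eq:gradient}
\end{equation}
The two matrices are then retracted:
\begin{equation}
\bV_{k+1}=\bV'\bigl[\diag(\bV'^\top\bV')\bigr]^{-1/2},
\qquad
\bW_{k+1}=\bW'\bigl(\bW'^\top\bW'\bigr)^{-1/2}.
\label{eq:retraction}
\end{equation}
Thus $\bV_{k+1}$ has unit columns and $\bW_{k+1}$ has orthonormal columns.
If an inverse in~\eqref{eq:retraction} does not exist, any measurable
choice satisfying these constraints may be used.

\section{High-Dimensional Training Dynamics}\label{sec:dynamics}

\subsection{Microscopic and Macroscopic States}

\begin{definition}[States]
The \emph{microscopic state} is $\bX_k:=[\bU,\bV_k,\bW_k]$. The
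\emph{macroscopic state} is its Gram matrix,
\[
\bM_k:=\bX_k^\top\bX_k=
\begin{pmatrix}
\bI_d&\bP_k&\bQ_k\\
\bP_k^\top&\bS_k&\bR_k\\
\bQ_k^\top&\bR_k^\top&\bZ_k
\end{pmatrix}.
\]
\end{definition}

\begin{definition}[Feasible set]
For a symmetric $3d\times3d$ matrix $\bM$, let
\[
\Pi(\bM):=\bdiag\bigl(\bM_{11},\,\diag(\bM_{22}),\,\bM_{33}\bigr).
\]
The \emph{feasible set} is
$\K:=\{\bM\succeq\zero:\Pi(\bM)=\bI_{3d}\}$.
\end{definition}

The linear map $\Pi$ keeps exactly the entries fixed by the constraints.
Elements of $\K$ are positive semidefinite with unit diagonal, so their
entries lie in $[-1,1]$. Hence $\K$ is compact and $\|\bM\|\le3d$ on $\K$.

\subsection{Assumptions}

We keep the numbering of \citet{bd26}.
\begin{enumerate}[leftmargin=3.2em,itemsep=0.1em]
\item[(A.1)] $\{\vc_k\}$ and $\{\tc_k\}$ are independent i.i.d.\ sequences
with finite eighth moments.
\item[(A.2)] All the vectors $\va_k,\ta_k$ have law
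$\mathcal N(\zero,\bI_n)$. They are independent of each other and of the
latent vectors.
\item[(A.3)] Training follows \eqref{eq:gradient}--\eqref{eq:retraction}.
\item[(A.5)] $\E\|\bM_0-\bM_0^\ast\|\le C_0/\sqrt n$ for a fixed matrix
$\bM_0^\ast$ and a constant $C_0$.
\item[(A.6)] $\bW_k^\top\bW_k=\bI_d$ for all $k\ge0$.
\end{enumerate}
The original (A.1) asks for moments of every order. The original (A.4),
which bounds the fourth moments of the entries of $\bX_0$ by $O(n^{-2})$,
is omitted. As in the original constrained online algorithm, the samples
are independent of $\bX_0$, and $\bV_0$ has unit columns (see also
Remark~\ref{rem:start}). Therefore $\bM_k\in\K$ for every $k$. Since $\K$
is closed, (A.5) gives $\bM_0^\ast\in\K$.

\subsection{Macroscopic ODE: Main Theorem}

\begin{theorem}[Macroscopic ODE limit; \citealp{bd26}]\label{thm:main}
Assume \textup{(A.1)--(A.3)}, \textup{(A.5)}, and \textup{(A.6)}. The
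system
\begin{equation}
\begin{aligned}
\dot\bP&=\ttau\bigl(\bQ\bR^\top\tLam+\bP\bL\bigr),\\
\dot\bQ&=\tau\bigl(\Lam\bQ-\bP\tLam\bR+\bQ\bH\bigr),\\
\dot\bR&=\tau\bigl(\bP^\top\Lam\bQ-\bS\tLam\bR+\bR\bH\bigr)
        +\ttau\bigl(\tLam+\bL\bigr)\bR,\\
\dot\bS&=\ttau\bigl(\bR\bR^\top\tLam+\tLam\bR\bR^\top
        +\bS\bL+\bL\bS\bigr),\\
\dot\bZ&=\zero,
\end{aligned}
\label{eq:ode}
\end{equation}
in which
\begin{equation}
\begin{aligned}
\bL&=-\diag\bigl(\bR\bR^\top\tLam\bigr),\\
\bH&=\Bigl(1-\frac{\tau\eG}{2}\Bigr)\bR^\top\tLam\bR
    -\Bigl(1+\frac{\tau\eT}{2}\Bigr)\bQ^\top\Lam\bQ
    -\frac{\tau}{2}\bigl(\eG^2+\eT^2\bigr)\bI_d,
\end{aligned}
\label{eq:LH}
\end{equation}
has a unique solution $\bM(t)$ on $[0,\infty)$ with $\bM(0)=\bM_0^\ast$.
This solution stays in $\K$. There is a constant $\kappa$ such that, for
every $T>0$,
\begin{equation}
\max_{0\le k\le nT}\E\bigl\|\bM_k-\bM(k/n)\bigr\|
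\le\frac{C(T)}{\sqrt n},
\qquad C(T)=(1+C_0)e^{\kappa T}.
\label{eq:rate}
\end{equation}
\end{theorem}

\begin{proof}
Appendix~\ref{app:main} deduces the theorem from the estimates of
Section~\ref{sec:onestep}.
\end{proof}

We abbreviate~\eqref{eq:ode} as $\dot\bM=\phi(\bM)$. Here $\phi$ is a
polynomial map on symmetric $3d\times3d$ matrices, with
$\phi(\bM)_{11}=\zero$.

\begin{remark}[Unnormalized initial generator]\label{rem:start}
Even if $\bV_0$ does not have unit columns, $\bM_1$ lies in $\K$. The
bound~\eqref{eq:rate} at $k=1$ therefore forces $\bM_0^\ast\in\K$. This
necessary condition is also sufficient: under it, the theorem holds
without normalizing $\bV_0$, with a larger $C(T)$. The check is at the end
of Appendix~\ref{app:main}.
\end{remark}

\section{One-Step Analysis on Gram Matrices}\label{sec:onestep}

A training step is a gradient move followed by a normalization. We state
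one lemma for each and then combine them. Appendix~\ref{app:onestep}
contains the proofs.

\subsection{Normalization}

For $\bY=[\bU,\bV',\bW']$, the two retractions in~\eqref{eq:retraction}
are the single map
\begin{equation}
\bY\longmapsto\bY\,\Pi(\bY^\top\bY)^{-1/2}.
\label{eq:joint}
\end{equation}
On Gram matrices, this is a block version of rescaling a covariance matrix
to a correlation matrix. Its linearization at $\bM\in\K$ is
\begin{equation}
\T_{\bM}(\Del):=\Del-\tfrac12\bigl(\bM\,\Pi(\Del)+\Pi(\Del)\,\bM\bigr),
\qquad
\|\T_{\bM}(\Del)\|\le(1+3d)\|\Del\|.
\label{eq:T}
\end{equation}

\begin{lemma}[Global first-order bound]\label{lem:normalization}
Let $\bM\in\K$, let $\bY=[\bU,\bV',\bW']$ with $\bV',\bW'$ arbitrary, and
put $\Del=\bY^\top\bY-\bM$. The Gram matrix $\bM^+$ of $\bY$ after
retraction satisfies
\begin{equation}
\bigl\|\bM^+-\bM-\T_{\bM}(\Del)\bigr\|
\le C\min\bigl\{\|\Del\|,\|\Del\|^2\bigr\}.
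\label{eq:normalization}
\end{equation}
\end{lemma}

The lemma does not require $\Del$ to be small, so we can take expectations
in it directly.

\subsection{The gradient move}

Fix $k$ and drop it from the notation for the state and the samples.
By~\eqref{eq:gradient}, the state before retraction is $\bY=\bX+\bG/n$,
where
\begin{equation}
\bG:=\bigl[\,\zero,\ \ttau\bW\tg\tc^\top,\
\tau(\vy\vg^\top-\ty\tg^\top)\,\bigr].
\label{eq:G}
\end{equation}
Set $\Sig:=\bQ^\top\Lam\bQ+\eT\bI_d$ and
$\tSig:=\bR^\top\tLam\bR+\eG\bI_d$, and define
\begin{equation}
\bA:=
\begin{pmatrix}
\zero&\zero&\tau\Lam\bQ\\
\zero&\zero&-\tau\tLam\bR\\
\zero&\ttau\bR^\top\tLam&\tau(\eT-\eG)\bI_d
\end{pmatrix},
\qquad
\begin{aligned}
\bD&:=\tau^2\bdiag\bigl(\zero,\zero,\eT\Sig+\eG\tSig\bigr),\\
\bB&:=\bM\bA+\bA^\top\bM+\bD.
\end{aligned}
\label{eq:ABD}
\end{equation}

\begin{lemma}[Gram increment before normalization]\label{lem:moments}
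The increment $\Del=\bY^\top\bY-\bM$ satisfies
\begin{equation}
\E_k\Del=\frac1n\bB+O(n^{-2}),
\qquad
\E_k\|\Del\|^2\le\frac{C}{n^2}.
\label{eq:moments}
\end{equation}
\end{lemma}

The matrix $\bA$ describes the mean gradient. The matrix $\bD$ is the
contribution of the noise orthogonal to the columns of $\bX$.

\subsection{The drift}

\begin{proposition}[One training step]\label{prop:step}
For $\bM\in\K$ we have $\T_{\bM}(\bB)=\phi(\bM)$. Moreover, for every $k$,
\begin{equation}
\E_k[\bM_{k+1}-\bM_k]=\frac1n\phi(\bM_k)+O(n^{-2}),
\qquad
\E_k\|\bM_{k+1}-\bM_k\|^2\le\frac{C}{n^2}.
\label{eq:step}
\end{equation}
\end{proposition}

The five equations in~\eqref{eq:ode} are thus the blocks of the single
equation $\dot\bM=\T_{\bM}(\bB)$. The feedback terms $\bL$ and $\bH$ both
come from $\Pi(\bB)$, the mean rate at which the gradient move violates
the constraints.

\section{Discussion and Conclusion}\label{sec:conclusion}

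The ODE limit of \citet{bd26} follows from a first-order bound for a
bounded map in fixed dimension, two moments of a Gram increment, and a
scalar recursion. The argument never looks at an individual coordinate of
the weights, which is why delocalization plays no role. It never inverts
$\bM$ or $\bS$, so it covers singular states such as perfect recovery and
collapsed generators. The latent laws enter $\bB$ only through $\Lam$ and
$\tLam$, which accounts for the reduction to effective second moments.

\medskip
\noindent\textbf{Limitations.}
The proof uses isotropic Gaussian noise and fixed $d$, as does the
original statement. The constant $C(T)$ grows exponentially in $T$, so the
bound does not determine the long-time behavior of training. We do not
revisit the stability results of \citet{bd26}.

\appendix

\section{Details of the One-Step Analysis}\label{app:onestep}

\paragraph{Proof of Lemma~\ref{lem:normalization}.}
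Suppose first that $\|\Del\|\le1/2$. Then $\|\Pi(\Del)\|\le1/2$, so
$\Pi(\bY^\top\bY)=\bI+\Pi(\Del)$ is positive definite.
By~\eqref{eq:joint},
\[
\bM^+=\bN(\bM+\Del)\bN,
\qquad
\bN:=\bigl(\bI+\Pi(\Del)\bigr)^{-1/2}.
\]
For $|x|\le1/2$ we have $|(1+x)^{-1/2}-1+x/2|\le x^2$. Applying this to
the eigenvalues of the symmetric matrix $\Pi(\Del)$ gives
$\bN=\bI-\frac12\Pi(\Del)+O(\|\Del\|^2)$. Multiplying out,
$\bM^+=\bM+\T_{\bM}(\Del)+O(\|\Del\|^2)$, as required.

Now suppose that $\|\Del\|>1/2$. Both $\bM$ and $\bM^+$ lie in $\K$, so
$\|\bM^+-\bM\|\le6d\le12d\|\Del\|$. By~\eqref{eq:T}, the left side
of~\eqref{eq:normalization} is at most $C\|\Del\|$, and
$\|\Del\|\le2\|\Del\|^2$. \qed

\paragraph{Proof of Lemma~\ref{lem:moments}.}
The noise is centered and independent of the latent vectors,
so~\eqref{eq:samples} gives
\[
\E_k[\vy\vg^\top]=\bU\Lam\bQ+\eT\bW,
\qquad
\E_k[\ty\tg^\top]=\bV\tLam\bR+\eG\bW,
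\qquad
\E_k[\tg\tc^\top]=\bR^\top\tLam.
\]
Hence $\E_k\bG=\bX\bA$. Multiplying the first two identities by $\bW^\top$
gives $\E_k[\vg\vg^\top]=\Sig$ and $\E_k[\tg\tg^\top]=\tSig$.

Let $r\le3d$ be the rank of $\bX$. Use the subscripts $\parallel$ and
$\perp$ for orthogonal projection onto the column space of $\bX$ and onto
its complement. Since $\bX^\top\bG_\perp=\zero$ and
$\bG_\parallel^\top\bG_\perp=\zero$, we have exactly
\begin{equation}
\Del=\frac1n\bigl(\bX^\top\bG_\parallel+\bG_\parallel^\top\bX\bigr)
+\frac1{n^2}\bigl(\bG_\parallel^\top\bG_\parallel
+\bG_\perp^\top\bG_\perp\bigr).
\label{eq:exact}
\end{equation}
By~\eqref{eq:G},
\[
\bG_\perp=\tau\bigl[\,\zero,\ \zero,\
\sqrt{\eT}\,\va_\perp\vg^\top-\sqrt{\eG}\,\ta_\perp\tg^\top\,\bigr].
\]
Given $\bX$, the quantities $\vg$, $\tg$, and $\bG_\parallel$ depend only
on $\vz:=(\vc,\tc,\va_\parallel,\ta_\parallel)$. Because $\|\bX\|^2=3d$,
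they satisfy $\|\vg\|+\|\tg\|\le C\|\vz\|$ and
$\|\bG_\parallel\|\le C\|\vz\|^2$.

Orthogonal components of a standard Gaussian vector are independent.
Thus, conditionally on the past, $\vz$, $\va_\perp$, and $\ta_\perp$ are
independent. The squared norms of $\va_\parallel$ and $\ta_\parallel$ have
law $\chi^2_r$, so $\E_k\|\vz\|^8\le C$ by (A.1). Those of $\va_\perp$ and
$\ta_\perp$ have law $\chi^2_{n-r}$, with mean $n-r$ and second moment at
most $3n^2$. Also $\E_k[\va_\perp^\top\ta_\perp]=0$. Therefore
\begin{equation}
\E_k\|\bG_\parallel\|^4\le C,
\qquad
\E_k\|\bG_\perp\|^4\le Cn^2,
\qquad
\E_k[\bG_\perp^\top\bG_\perp]=(n-r)\bD.
\label{eq:gaussian}
\end{equation}
Insert these in~\eqref{eq:exact}, and use
$\E_k[\bX^\top\bG_\parallel]=\bX^\top\E_k\bG=\bM\bA$. We obtain
\begin{align*}
\E_k\Del-\frac1n\bB
&=\frac1{n^2}\bigl(\E_k[\bG_\parallel^\top\bG_\parallel]-r\bD\bigr)
=O(n^{-2}),\\
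\E_k\|\Del\|^2
&\le\frac{C}{n^2}\E_k\|\bG_\parallel\|^2
+\frac{C}{n^4}\E_k\bigl[\|\bG_\parallel\|^4+\|\bG_\perp\|^4\bigr]
\le\frac{C}{n^2}.
\end{align*}
This is~\eqref{eq:moments}. \qed

\paragraph{Proof of Proposition~\ref{prop:step}.}
The diagonal blocks of $\bM\bA$ are $\zero$, $\ttau\bR\bR^\top\tLam$, and
$\tau(\Sig-\tSig)$. Comparing with~\eqref{eq:LH}, we find
$\bB_{11}=\zero$, $\frac12\diag(\bB_{22})=-\ttau\bL$, and
\[
\tfrac12\bB_{33}
=\tau\Bigl(1+\frac{\tau\eT}{2}\Bigr)\Sig
-\tau\Bigl(1-\frac{\tau\eG}{2}\Bigr)\tSig
=\tau(\eT-\eG)\bI_d-\tau\bH.
\]
By \eqref{eq:T} and~\eqref{eq:ABD},
$\T_{\bM}(\bB)=\bM\Gam+(\bM\Gam)^\top+\bD$, where
\[
\Gam:=\bA-\tfrac12\Pi(\bB)=
\begin{pmatrix}
\zero&\zero&\tau\Lam\bQ\\
\zero&\ttau\bL&-\tau\tLam\bR\\
\zero&\ttau\bR^\top\tLam&\tau\bH
\end{pmatrix}.
\]
Block multiplication gives
\[
\bM\Gam=
\begin{pmatrix}
\zero&\ttau(\bP\bL+\bQ\bR^\top\tLam)
     &\tau(\Lam\bQ-\bP\tLam\bR+\bQ\bH)\\
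\zero&\ttau(\bS\bL+\bR\bR^\top\tLam)
     &\tau(\bP^\top\Lam\bQ-\bS\tLam\bR+\bR\bH)\\
\zero&\ttau\bR^\top(\bL+\tLam)&\ast
\end{pmatrix}.
\]
Adding the transpose yields a zero $(1,1)$ block and the right sides
of~\eqref{eq:ode} for $\bP,\bQ,\bR,\bS$. The block marked $\ast$ is not
needed: since $\bM_{33}=\bI_d$, definition~\eqref{eq:T} shows directly
that $\T_{\bM}(\bB)_{33}=\zero$. Hence $\T_{\bM}(\bB)=\phi(\bM)$.

Apply Lemma~\ref{lem:normalization} with $\bM=\bM_k$ and
$\bM^+=\bM_{k+1}$. Its quadratic bound, the linearity of $\T_{\bM}$, and
Lemma~\ref{lem:moments} give
\[
\E_k[\bM_{k+1}-\bM_k]
=\T_{\bM}(\E_k\Del)+O\bigl(\E_k\|\Del\|^2\bigr)
=\frac1n\phi(\bM_k)+O(n^{-2}).
\]
Its linear bound and~\eqref{eq:T} give
$\|\bM_{k+1}-\bM_k\|\le C\|\Del\|$. The second estimate in~\eqref{eq:step}
now follows from Lemma~\ref{lem:moments}. \qed

\section{Proof of the Main Theorem}\label{app:main}

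\paragraph{The comparison curve.}
Let $\widehat\phi(\bM)$ be $\phi$ evaluated after clipping each entry of
$\bM$ to $[-1,1]$. This map is bounded and globally Lipschitz, and it
equals $\phi$ on $\K$. Let $\bM(t)$, $t\ge0$, solve
$\dot\bM=\widehat\phi(\bM)$ with $\bM(0)=\bM_0^\ast$. Its velocity is
bounded and Lipschitz in $t$, so
\begin{equation}
\bM\bigl((k+1)/n\bigr)-\bM(k/n)
=\frac1n\widehat\phi\bigl(\bM(k/n)\bigr)+O(n^{-2}).
\label{eq:euler}
\end{equation}

\paragraph{The error recursion.}
Put
\[
\Err_k:=\bM_k-\bM(k/n),
\qquad
u_k:=\bigl(\|\Err_k\|^2+1/n\bigr)^{1/2}.
\]
Subtract~\eqref{eq:euler} from the increment in~\eqref{eq:step}. Since
$\phi(\bM_k)=\widehat\phi(\bM_k)$ and $u_k^2\ge1/n$,
\[
\bigl\|\E_k[\Err_{k+1}-\Err_k]\bigr\|
\le\frac Cn\|\Err_k\|+\frac{C}{n^2}\le\frac{2C}{n}u_k,
\qquad
\E_k\|\Err_{k+1}-\Err_k\|^2\le\frac{C}{n^2}\le\frac Cn u_k^2.
\]
Expanding the square and setting $\kappa=5C/2$, we get
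\begin{equation}
\E_ku_{k+1}^2
=u_k^2+2\bigl\langle\Err_k,\E_k[\Err_{k+1}-\Err_k]\bigr\rangle
+\E_k\|\Err_{k+1}-\Err_k\|^2
\le e^{2\kappa/n}u_k^2.
\label{eq:recursion}
\end{equation}
Jensen's inequality gives $\E_ku_{k+1}\le e^{\kappa/n}u_k$. Iterating and
using (A.5),
\begin{equation}
\E\|\Err_k\|\le\E u_k\le e^{\kappa k/n}\,\E u_0
\le\frac{(1+C_0)e^{\kappa k/n}}{\sqrt n}.
\label{eq:final}
\end{equation}

\paragraph{The clipping is inactive.}
Fix $t\ge0$ and take $k=\lfloor nt\rfloor$. Since $\bM_k\in\K$, the
distance from $\bM(k/n)$ to $\K$ is at most $\E\|\Err_k\|$.
By~\eqref{eq:final}, this tends to zero as $n\to\infty$. The curve is
continuous and does not depend on $n$, and $\K$ is closed, so
$\bM(t)\in\K$. Therefore $\bM(t)$ solves~\eqref{eq:ode} on $[0,\infty)$.
It is the only solution because the polynomial $\phi$ is locally
Lipschitz. Now~\eqref{eq:final} gives~\eqref{eq:rate}, and
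Theorem~\ref{thm:main} is proved. \qed

\paragraph{Proof of Remark~\ref{rem:start}.}
Assume $\bM_0^\ast\in\K$, but not that $\bV_0$ has unit columns. Let
$\varepsilon:=\|\bM_0-\bM_0^\ast\|$, and let $\Del_0$ be the first Gram
increment before normalization. Lemma~\ref{lem:normalization} at the base
point $\bM_0^\ast$ gives
$\|\bM_1-\bM_0^\ast\|\le C(\varepsilon+\|\Del_0\|)$. If
$\varepsilon\le1$, then $\|\bX_0\|\le C$. This is the only property of the
state used for the second estimate in~\eqref{eq:moments}, so
$\E_0\|\Del_0\|\le C/n$. If $\varepsilon>1$, then
$\|\bM_1-\bM_0^\ast\|\le6d\,\varepsilon$, since both matrices lie in $\K$.
Combining the two cases with (A.5) and~\eqref{eq:euler} gives
$\E u_1\le C(1+C_0)/\sqrt n$. All states from $k=1$ on are feasible, so
the argument above applies with~\eqref{eq:recursion} iterated from $k=1$.
The term $k=0$ in~\eqref{eq:rate} is bounded by (A.5). \qed

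\end{document}
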